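# High Dimensional Dynamic Covariance Matrices Driven by All Lagged Returns: A Sharp, Almost Parametric Forecasting Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric models for large dynamic covariance matrices usually let the factor loadings depend on a few variables, because the vector of lagged returns is thought too large to condition on. We study a model that conditions on all of it. Each intercept, each loading, and each conditional mean and covariance of the $q$ bounded factors is an average of $p$ unknown bounded functions, one for each lagged return. No smoothness, sparsity, stability or mixing is required of this feedback. The idiosyncratic errors are stationary and independent across assets, have analytic conditional densities and satisfy an eighth moment condition; they may be GARCH. For fixed $q$ and $p\ge n$, we prove that the minimax mean squared error per entry of one-step covariance forecasts, averaged over $n$ dates, is
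$$n^{-1}\exp\Big\{(1+o(1))\sqrt{q\log n\log\log n}\Big\}.$$
An explicit procedure attains this rate from the returns alone, and observing the factors does not improve it. If the factors are observed and nondegenerate, twice differentiable additive terms in the lagged factors can be included as well, and the loadings can then be forecast at the rate $n^{-4/5+o(1)}$.

**Keywords** Additive Structure · Factor Models · High Dimensional Dynamic Covariance Matrices · Kolmogorov Widths · Minimax Rates

**Mathematics Subject Classification (2020)** 62G08 · 62H12 · 62M20 · 62C20

## 1 Introduction

Risk management and portfolio allocation need a forecast of tomorrow's covariance matrix, often for more assets than there are observations. Factor models make the static problem tractable [8]. Their dynamic versions, and related nonparametric models, let the covariance matrix vary with a small number of conditioning variables; see [4, 5, 11, 15, 19].

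Yang, Lian and Zhang [19] start from the idea that today's intercepts and loadings should depend on yesterday's observation. The lagged return vector $Y_{t-1}$ has dimension $p$, so they replace it by the lagged factors $X_{t-1}$, arguing that the factors account for most of it. They then impose a twice differentiable additive structure and estimate the loadings with squared error $n^{-4/5}$, up to a logarithm. This leaves two questions. Is the replacement harmless, and is it necessary?

It need not be harmless, as Remark 1 shows. The main result of this paper is that it is not necessary either, provided no single asset dominates the feedback and the errors have analytic densities. We put the additive structure on $Y_{t-1}$ itself, with weight $1/p$ on each asset. The model then has more than $p^2$ unknown functions, which are merely bounded and measurable. Nevertheless, under the conditions of Section 4 and for $p\ge n$, the conditional covariance matrix can be forecast with mean squared error $n^{-1+o(1)}$ per entry. We identify the second order term of the minimax rate, including the constant in its exponent.

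Earlier work on large nonlinear autoregressions relies on other kinds of structure. The closest model is the additive network of Zhou and Raskutti [21]. They assume smooth components and mixing, and their error bound is proportional to the number of variables entering each equation, which here is $p$. Network autoregressions [22] allow many neighbours, but are parametric and use a known network. Bayraktar and Zhou [2] estimate the graphon of a system of interacting diffusions. Dogariu, Brahmbhatt and Hazan [7] predict nonexpansive autonomous systems, with guarantees that depend on a system-specific condition number. None of these results gives a rate for the present model.

Averaging over assets convolves each unknown function with the error density and so makes it analytic. That observation is elementary, and it does not settle the problem. The state is still $p$ dimensional, receives $q$ new inputs every day, and need not forget its past. The main step, Proposition 2, shows that all states reachable after a short time lie within $\varepsilon$ of one linear space of dimension
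$$\exp\Big\{(1+o(1))\sqrt{2q\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big\},$$
for any fixed strength of feedback. Its proof draws on Carleman linearisation [3], Ruelle's use of nuclear operators for analytic dynamics [16], the determining modes of Foias and Prodi [9], and the localisation used by Cohen and DeVore [6] to bound widths under one holomorphic map. The estimator combines the online principal component algorithm of Karnin and Liberty [12] with online ridge regression [1, 20].

Section 2 describes the model and Section 3 the estimation procedure. Section 4 states the upper and lower bounds. Section 5 gives a consequence for portfolio allocation. The theorems are proved in the Appendix.

## 2 A class of dynamic covariance matrices driven by all lagged returns

Let $Y_t=(y_{1,t},\dots,y_{p,t})^{\mathrm T}$ be the returns and $X_t=(x_{t,1},\dots,x_{t,q})^{\mathrm T}$ the factors, where $q\ge1$ is fixed. We assume
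$$Y_t=m_t+\epsilon_t,\qquad m_t=\mathbf a(Y_{t-1})+\mathbf C(Y_{t-1})X_t,\qquad t\ge1, \tag{2.1}$$
with an arbitrary initial value $Y_0$. Write $b_{j0}$ for the entries of $\mathbf a$ and $b_{jk}$, $1\le k\le q$, for those of $\mathbf C$. They have the form
$$b_{jk}(y)=\frac1p\sum_{i=1}^pf_{jki}(y_i), \tag{2.2}$$
where the $f_{jki}$ are unknown and unrelated to each other. We call a function of the form (2.2) an *additive average*, and the $f_{jki}$ its *components*.

Let $(\mathcal F_t)$ be a filtration such that $X_t$, $Y_t$ and $(\epsilon_s)_{s\le t}$ are $\mathcal F_t$-measurable. Under the conditions of Section 4, the quantities to be forecast are
$$\begin{aligned}\mu_t&=E(Y_t|\mathcal F_{t-1})=\mathbf a(Y_{t-1})+\mathbf C(Y_{t-1})E(X_t|\mathcal F_{t-1}),\\ \Sigma_t&=\operatorname{cov}(Y_t|\mathcal F_{t-1})=\mathbf C(Y_{t-1})\operatorname{cov}(X_t|\mathcal F_{t-1})\mathbf C(Y_{t-1})^{\mathrm T}+\Sigma_{0,t},\end{aligned}\tag{2.3}$$
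where $\Sigma_{0,t}=\operatorname{diag}(\sigma_{1,t}^2,\dots,\sigma_{p,t}^2)$ is the conditional covariance matrix of $\epsilon_t$.

We also consider an *enlarged model*, in which $b_{jk}(Y_{t-1})$ is replaced by
$$b_{jk,t}=b_{jk}(Y_{t-1})+\sum_{l=1}^qe_{jkl}(x_{t-1,l}). \tag{2.4}$$
The coefficient structure of [19] is the case $f_{jki}=0$.

**Remark 1** The lagged factors cannot in general stand in for the lagged returns. Take one factor, i.i.d. uniform on $[-1,1]$, standard normal errors, zero intercepts, and three equal blocks of assets. Block 1 has loading 1. The loading of each later block is the mean of $\sin y_{i,t-1}$ over the preceding block. As $p\to\infty$, the conditional covariance between assets in blocks 1 and 3 converges in mean square to
$$\tfrac13e^{-1/2}\sin\big(e^{-1/2}x_{t-1}\sin x_{t-2}\big).$$
This is nonzero and odd in $x_{t-2}$, so it is orthogonal to every square integrable function of $x_{t-1}$. Longer chains defeat any fixed number of lags in the same way.

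**Remark 2** The weight $1/p$ in (2.2) is the essential restriction. It allows loadings to respond to sector returns, to the fraction of assets that fell, or to the fraction that crossed their own thresholds. Each asset may respond to different statistics of this kind. It excludes an effect of order one from a single lagged return, including an asset's own, on the intercepts and loadings. An asset's own past can still drive its idiosyncratic variance.

## 3 Estimation procedure

On $\mathbb R^p$ we use $\langle u,v\rangle=p^{-1}u^{\mathrm T}v$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. The procedure uses the two bounds $L$ and $A$ of Section 4. Put $M=L$, or $M=L+q(q+1)A$ in the enlarged model, so that $m_t\in[-M,M]^p$. We take $n\ge3$.

### 3.1 Estimation of $m_t$

Let $\tau=(1+n/p)\log^2n$. We build an increasing sequence of subspaces of $\mathbb R^p$, starting from $\{0\}$. At time $t$, maximise $\sum_{s=1}^t\langle u,Y_s\rangle^2$ over unit vectors $u$ orthogonal to the current subspace. If the maximum exceeds $4\tau$, add a maximiser to the subspace and repeat.

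Let $P_t$ be the orthogonal projection onto the resulting subspace. The estimator $\hat m_t$ is $P_tY_t$ with its coordinates clipped to $[-M,M]$. Set $P_0=0$ and $\hat m_0=0$.

### 3.2 Estimation of $\mu_t$ and $\Sigma_t$

Let $\rho=1+1/(2AM)$, let $T_r$ be the Chebyshev polynomials, and define
$$\phi(u)=(1-\rho^{-1})^{1/2}\big(\rho^{-r/2}T_r(u/M)\big)_{r\ge0}\in\ell^2,\qquad \Phi(m)=\big(\phi(m_1),\dots,\phi(m_p)\big).$$
We regard $\Phi(m)$ as an element of $\mathcal H=(\ell^2)^p$, whose inner product is the average of the $p$ inner products. Thus $\|\Phi(m)\|\le1$ on $[-M,M]^p$.

Given regressors $v_s$ in a Hilbert space and responses $R_s$, the ridge forecast of $R_t$ is
$$\hat R_t=\sum_{s<t}\big[(I+\mathbf K_t)^{-1}\mathbf k_t\big]_sR_s,\qquad \mathbf K_t=(\langle v_s,v_{s'}\rangle)_{s,s'<t},\quad \mathbf k_t=(\langle v_s,v_t\rangle)_{s<t}. \tag{3.1}$$
Apply (3.1) with
$$v_s=\Phi(\hat m_{s-1})^{\otimes4},\qquad R_s=(Y_s,\ Y_sY_s^{\mathrm T}).$$
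Let $\hat\mu_t$ be the first part of $\hat R_t$, clipped to $[-M,M]^p$. Subtract $\hat\mu_t\hat\mu_t^{\mathrm T}$ from the second part and set the negative eigenvalues to zero. The result is $\hat\Sigma_t$.

Neither the factors nor their number is used. Since $\langle v_s,v_t\rangle=\langle\Phi(\hat m_{s-1}),\Phi(\hat m_{t-1})\rangle^4$, and the inner product reduces to geometric series, the computation involves only matrices of size at most $\max(n,p)$.

### 3.3 Estimation of the loadings in the enlarged model

Here the factors are observed. Write $Z_t=(1,X_t^{\mathrm T})^{\mathrm T}=(z_{t,0},\dots,z_{t,q})^{\mathrm T}$. Let $\chi(x)\in\ell^2$ have the coordinates
$$1,\qquad x_l,\qquad r^{-2}\sin\{r\pi(x_l+1)/2\},\qquad 1\le l\le q,\ r\ge1 .$$
Apply (3.1) with $R_s=Y_s$ and $v_s=Z_s\otimes\big(\Phi(\hat m_{s-1}),\,n^{-1/10}\chi(X_{s-1})\big)$. The $j$th coordinate of $\hat R_t$ is then $\sum_kz_{t,k}\hat b_{jk,t}$, with coefficients $\hat b_{jk,t}$ known at time $t-1$. These are the forecasts of the $b_{jk,t}$.

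## 4 Asymptotic properties

We measure the accuracy of a sequence of forecasts by
$$\mathcal R_n(\hat\Sigma)=\frac1n\sum_{t=1}^nE\,p^{-2}\|\hat\Sigma_t-\Sigma_t\|_F^2,$$
and write
$$\Lambda_n=\sqrt{q\log n\log\log n}.$$
Fix $L>0$ and $A\ge60$. The conditions are as follows.

**(C1)** The $f_{jki}$ are Borel functions with $\sum_{k=0}^q|f_{jki}(y)|\le L$ for all $j,i,y$. Also $X_t\in[-1,1]^q$.

**(C2)** The $p$ sequences $(\epsilon_{i,t})_{t\in\mathbb Z}$ are independent and strictly stationary. Given its own past, $\epsilon_{i,t}$ has mean zero and density $h_{i,t}$. Given $\mathcal F_{t-1}$ and $X_t$, the $\epsilon_{i,t}$ are independent with these same densities.

**(C3)** Almost surely, $h_{i,t}$ is smooth and $\int|h_{i,t}^{(r)}|\le A^rr!$ for all $r\ge1$.

**(C4)** $E\epsilon_{i,1}^2\le A$ and $E\{\sum_{t=1}^s(\epsilon_{i,t}^2-E\epsilon_{i,t}^2)\}^4\le As^2$ for all $i$ and $s\ge1$.

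**(C5)** The entries of $E(X_t|\mathcal F_{t-1})$ and $\operatorname{cov}(X_t|\mathcal F_{t-1})$ are additive averages of $Y_{t-1}$, not depending on $t$, with Borel components bounded by $A$.

**Remark 3** Bounded factors are also assumed in [19]. Cross-sectional independence and (C3) are additional. For a suitable $A$, (C3) holds for normal or Student innovations whose conditional scale is bounded away from zero. (C4) holds for GARCH errors with bounded eighth moments and persistence bounded away from one. Indeed, the centred squares are then an absolutely summable moving average of martingale differences, and Burkholder's inequality applies. The requirement $A\ge60$ only ensures that standard normal errors are admitted. (C5) covers i.i.d. factors, and factors whose volatility responds to past returns. The constant $L$ need not be small.

All $o(1)$ terms below refer to $n\to\infty$ and are bounded in terms of $n,q,L,A$ alone.

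**Theorem 1** *Assume (2.1), (2.2) and (C1)–(C5). For every $p$, the forecasts of Section 3.2 satisfy*
$$\mathcal R_n(\hat\Sigma)+\frac1n\sum_{t=1}^nE\|\hat\mu_t-\mu_t\|^2\le\Big(\frac1n+\frac1p\Big)e^{(1+o(1))\Lambda_n}.$$
*Suppose also that $(Y_t)_{t\ge0}$ is stationary. Run the procedure, with the same $\tau$, on the last $r$ observations for each $r=0,\dots,n-1$, and let $\bar\Sigma_{n+1}$ be the average of the resulting forecasts of $\Sigma_{n+1}$. Then $E\,p^{-2}\|\bar\Sigma_{n+1}-\Sigma_{n+1}\|_F^2$ obeys the same bound.*

**Theorem 2** *Let $\mathcal P$ be the class of models satisfying (2.1), (2.2) and (C1)–(C5). Uniformly in $p\ge n$,*
$$\inf_{\tilde\Sigma}\sup_{\mathcal P}\mathcal R_n(\tilde\Sigma)=\frac1n\,e^{(1+o(1))\Lambda_n},$$
*where $\tilde\Sigma_t$ is any function of $Y_0,\dots,Y_{t-1}$. The formula is unchanged if $\tilde\Sigma_t$ may also use all the factors. It also gives the minimax risk of the single forecast of $\Sigma_{n+1}$ over the stationary members of $\mathcal P$. The lower bounds hold already with i.i.d. uniform factors and i.i.d. standard normal errors.*

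**Theorem 3** *In the enlarged model (2.4), assume (C1)–(C4), $p\ge n$ and $E(Z_tZ_t^{\mathrm T}|\mathcal F_{t-1})\succeq I/A$. Suppose that the $e_{jkl}$ and their first two derivatives are continuous and bounded by $A$. Then the forecasts of Section 3.3 satisfy*
$$\frac1{np}\sum_{t=1}^n\sum_{j=1}^p\sum_{k=0}^qE(\hat b_{jk,t}-b_{jk,t})^2\le n^{-4/5+o(1)}.$$

**Remark 4** The factor $e^{\Lambda_n}$ grows faster than every power of $\log n$ and more slowly than every power of $n$. It involves the number of factors but not the strength of the feedback. Theorem 3 shows that, under our conditions on the errors, adding the feedback to the model of [19] does not change the exponent $4/5$ obtained there.

These results are asymptotic, and $e^{\Lambda_n}$ is large at ordinary sample sizes, so no finite sample advantage is claimed. Our loss also differs from the entropy loss of [19]. It measures the systematic part of $\Sigma_t$, since $\Sigma_{0,t}$ contributes only $O(1/p)$ to it. We make no claim about $\Sigma_t^{-1}$.

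## 5 Application to portfolio allocation

Fix $c,\varrho>0$. Let $\mathcal W$ be a nonempty closed set of diversified allocations, meaning that $|w|^2\le c/p$ on $\mathcal W$. It may incorporate budget and short selling constraints. Put
$$\mathcal U_t(w)=w^{\mathrm T}\mu_t-\varrho\,w^{\mathrm T}\Sigma_tw,$$
and let $\hat w_t$ maximise over $\mathcal W$ the same expression with $\hat\mu_t$ and $\hat\Sigma_t$.

By the Cauchy–Schwarz inequality, the two objectives differ on $\mathcal W$ by at most
$$\sqrt c\,\|\hat\mu_t-\mu_t\|+c\varrho\,p^{-1}\|\hat\Sigma_t-\Sigma_t\|_F .$$
The utility lost by $\hat w_t$ is at most twice this amount. Under the conditions of Theorem 1 and for $p\ge n$, it follows that
$$\frac1n\sum_{t=1}^nE\Big\{\max_{w\in\mathcal W}\mathcal U_t(w)-\mathcal U_t(\hat w_t)\Big\}=O\big(n^{-1/2}e^{(1/2+o(1))\Lambda_n}\big).$$
The benchmark is an investor who knows all the functions in the model.

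## Appendix: Proofs of the Theorems

Constants $C$ depend only on $q,L,A$ and, where present, on a fixed accuracy parameter $\eta$. They never depend on $n$, $p$ or the unknown functions. Lemmas 1–4 are proved at the end.

For $0<\gamma<\infty$, let $\|Q\|_\gamma=\{\sum_js_j(Q)^\gamma\}^{1/\gamma}$, where the $s_j$ are the singular values of the operator $Q$. Thus $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $\|\cdot\|_\infty$ for the operator norm. We use the following standard facts; see [14].

- $s_j(Q)\le j^{-1/\gamma}\|Q\|_\gamma$, and $\|Q\|_\gamma$ is nonincreasing in $\gamma$.
- $\|Q\otimes Q'\|_\gamma=\|Q\|_\gamma\|Q'\|_\gamma$.
- $\|QQ'\|_{\gamma''}\le\|Q\|_\gamma\|Q'\|_{\gamma'}$ when $1/\gamma''=1/\gamma+1/\gamma'$.
- $\|\cdot\|_\gamma^{\min(\gamma,1)}$ is subadditive.

On the Bernstein ellipse of $[-M,M]$ with parameter $\rho^{1/4}$ we have $|T_r(u/M)|\le\rho^{r/4}$. So $\phi$ is holomorphic and bounded inside that ellipse, and
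$$\|\phi^{(r)}(u)\|\le C^rr!,\qquad |u|\le M,\ r\ge1. \tag{A.1}$$
In particular, $\Phi$ is Lipschitz on $[-M,M]^p$. Put $\Psi_t=\Phi(m_t)$.

**Proposition 1** *Let $b(y)=p^{-1}\sum_if_i(y_i)$ with $|f_i|\le\max(L,A)$, and let $\bar f_i(u)=Ef_i(u+\epsilon_{i,1})$. There is a nonrandom $\theta_b\in\mathcal H$ with $\|\theta_b\|\le C$ such that $\langle\theta_b,\Phi(m)\rangle=p^{-1}\sum_i\bar f_i(m_i)$ on $[-M,M]^p$, and*
$$E|b(Y_t)-\langle\theta_b,\Psi_t\rangle|^2\le C/p,\qquad t\ge2 .$$

**Proof of Proposition 1.** By (C3), $|\bar f_i^{(r)}|\le CA^rr!$. Hence $\bar f_i$ extends holomorphically to $|\operatorname{Im}u|\le1/(2A)$ and is bounded by $2C$ there. This strip contains the Bernstein ellipse with parameter $\rho$. The Chebyshev coefficients of $\bar f_i$ are therefore at most $4C\rho^{-r}$ [17, Theorem 8.1]. This gives $\theta_b$.

Let $g_i(u)=\int f_i(y)h_{i,t}(y-u)\,dy$. Conditional independence gives
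$$E\Big|b(Y_t)-p^{-1}\sum_ig_i(m_{i,t})\Big|^2\le C/p,\qquad t\ge1. \tag{A.2}$$
It remains to bound $\Delta(m_t)$, where $\Delta(m)=p^{-1}\sum_i(g_i-\bar f_i)(m_i)$ for $m\in\mathbb R^p$. The $g_i$ are independent, bounded, $C$-Lipschitz random functions with means $\bar f_i$. They need not be independent of $m_t$, so we use a uniform bound.

By (A.2) at time $t-1$, we have $E\|m_t-\tilde m\|^2\le C/p$, where
$$\tilde m_j=p^{-1}\sum_{k,i}z_{t,k}\int f_{jki}(y)h_{i,t-1}(y-m_{i,t-1})\,dy .$$
Give arrays of functions the inner product $p^{-1}\sum_{k,i}\int\psi_{ki}\psi'_{ki}(1+y^2)^{-1}dy$. Then $\tilde m_j=\langle\mathbf f_j,\psi\rangle$, where $\mathbf f_j=(f_{jki})_{k,i}$ has norm at most $C$ and
$$\psi_{ki}(y)=z_{t,k}(1+y^2)h_{i,t-1}(y-m_{i,t-1}).$$
Since $\sup h_{i,t-1}\le A$, we have $\|\psi\|^2\le C(1+p^{-1}\sum_i\sigma_{i,t-1}^2)$. The $\sigma_{i,t-1}^2$ are independent with bounded second moments. By Chebyshev's inequality, outside an event of probability $C/p$, the vector $\tilde m$ lies in the nonrandom set
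$$\mathcal M=\{(\langle\mathbf f_j,\psi'\rangle)_{j\le p}:\ \|\psi'\|\le C\}.$$

Let $\varsigma_i$ be independent random signs. Symmetrisation and the contraction principle [13, Lemma 6.3 and Theorem 4.12], applied to $g_i-g_i(0)$, give
$$E\sup_{\mathcal M}\Delta^2\le\frac Cp+CE\sup_{m\in\mathcal M}\Big|\frac1p\sum_i\varsigma_im_i\Big|^2\le\frac Cp+CE\Big\|\frac1p\sum_i\varsigma_i\mathbf f_i\Big\|^2\le\frac Cp .$$
Finally, $\Delta$ is bounded and $|\Delta(m_t)-\Delta(\tilde m)|\le C\|m_t-\tilde m\|$. □

Write $\theta_{jk}=\theta_{b_{jk}}$. For $x\in[-1,1]^q$ and $z=(1,x)$, define
$$F_x(\Psi)=\Phi\Big(\Big(\sum_kz_k\langle\theta_{jk},\Psi\rangle\Big)_{j\le p}\Big).$$
By (C1), $F_x$ maps $S_0=\Phi([-M,M]^p)$ into itself, and it is $C$-Lipschitz there. The sets
$$S_{l+1}=\{F_x(\Psi):x\in[-1,1]^q,\ \Psi\in S_l\}$$
decrease with $l$.

**Proposition 2** *Fix $\eta>0$. For all $u\ge u_0(\eta,q,L,A)$ there are an integer $l\le C\sqrt{u/\log u}$ and a subspace $V\subset\mathcal H^{\otimes4}$ such that*
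$$\log\dim V\le(1+2\eta)\sqrt{2qu\log u},\qquad \sup_{\Psi\in S_l}\operatorname{dist}(\Psi^{\otimes4},V)\le e^{-u}.$$

**Proof of Proposition 2.** *Step 1: cells.* The operator $(\psi_k)_k\mapsto(\sum_k\langle\theta_{jk},\psi_k\rangle)_j$ from $\mathcal H^{q+1}$ to $\mathbb R^p$ has Hilbert–Schmidt norm at most $C$. It is therefore within $Cr^{-1/2}$, in operator norm, of an operator of rank $r$. As $\Phi$ is Lipschitz, $S_1$ can be partitioned into cells of any prescribed diameter, with a number of cells bounded independently of $p$ and of the $f_{jki}$.

*Step 2: local expansions.* Say that a map $g$, defined on a subset of a Hilbert space, has *type $\gamma$* if, for some constant $K\ge1$,
$$g(v)=\sum_{d\ge1}Q_dv^{\otimes d}\quad\text{when }\|v\|\le\frac1{2K},\qquad \|Q_d\|_\gamma\le K^d .$$
If $g$ and $g'$ have types $\gamma$ and $\gamma'$, then $g\circ g'$ has type $\gamma''$, where $1/\gamma''=1/\gamma+1/\gamma'$. Indeed, its coefficient of degree $d$ is the sum of the $2^{d-1}$ operators
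$$Q_r(Q'_{d_1}\otimes\dots\otimes Q'_{d_r}),\qquad d_1+\dots+d_r=d,$$
and each has $\gamma''$-norm at most $(KK')^d$.

Fix $\Psi^\circ\in S_0$ and $x^\circ\in[-1,1]^q$, and let $v=(\Psi-\Psi^\circ,x-x^\circ)$. We claim that $v\mapsto F_x(\Psi)-F_{x^\circ}(\Psi^\circ)$ has type 2, uniformly in the reference point. The argument of $\phi$ in coordinate $j$ changes by $\langle a_j,v\rangle+\langle a_j',v\otimes v\rangle$, with $\|a_j\|,\|a_j'\|\le C$. Expand $\phi$ by (A.1). The part of degree $d$ in coordinate $j$ is a sum of at most $2^d$ rank one operators, each of norm at most $C^d$. The squared norm of $\mathcal H$ is an average over $j$, so $\|Q_d\|_2\le(2C)^d$, as claimed. In particular, the linear coefficient in $\Psi$ has Hilbert–Schmidt norm at most $C_0=C_0(q,L,A)$.

Choose an integer $k\ge1$ with $\sum_{j>k}(C_0^2/j)^{1+\eta}\le1/4$. Then choose an integer $B\ge\max\{k/\eta,\,2(1+\eta)\}$, and put
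$$\gamma=2(1+\eta)/B\le1,\qquad D=qB+k,\qquad\text{so that}\quad \gamma D\le2q(1+\eta)^2. \tag{A.3}$$

Consider $B$ consecutive steps with inputs $\mathbf x\in[-1,1]^{qB}$. Carry $\mathbf x-\mathbf x^\circ$ along unchanged at each step, which only adds an operator of finite rank. By the composition rule, the deviation after $B$ steps is a map of type $2/B$ in $(\Psi-\Psi^\circ,\mathbf x-\mathbf x^\circ)$. From now on $Q_d$ and $K$ refer to this map.

The restriction $J$ of $Q_1$ to $\mathcal H$ is a product of $B$ operators of Hilbert–Schmidt norm at most $C_0$. Hence $s_j(J)\le(C_0^2/j)^{B/2}$, and we can write
$$J=J'+J'',\qquad \operatorname{rank}J'\le k,\qquad\|J'\|_\infty\le K,\qquad \|J''\|_\gamma^\gamma\le1/4 .$$
The point is that $k$ does not grow with $B$.

*Step 3: the expanding directions become inputs.* Let $R\in(0,1)$ be a small constant. Partition $S_1$ and $[-1,1]^{qB}$ into boundedly many cells of diameter at most $R^3$. Choose a reference point in each cell, and let $^\circ$ denote passage to the reference point. For $\Psi\in S_1$, put
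$$\xi=(\Psi-\Psi^\circ)/R,\qquad w'=(\mathbf x-\mathbf x^\circ)/R^2,$$
so that $\|\xi\|\le R^2$ and $|w'|\le R$.

Let $\Psi_+$ and $\Psi_*$ be the $B$-step images of $(\Psi,\mathbf x)$ and $(\Psi^\circ,\mathbf x^\circ)$, and put $\xi_+=(\Psi_+-\Psi_+^\circ)/R$. Let $\omega$ record the cells of $\Psi$, $\mathbf x$ and $\Psi_+$. The values of $\omega$ that occur form a set $\mathcal A$ of bounded size.

Write $J'\xi=RUw''$, where $U:\mathbb R^k\to\mathcal H$ is a contraction depending only on $\omega$, and $|w''|\le KR$. Then, for small $R$,
$$\xi_+=J''\xi+\frac{\Psi_*-\Psi_+^\circ}R+R\{Q_1(0,w')+Uw''\}+\sum_{d\ge2}R^{d-1}Q_d(\xi,Rw')^{\otimes d}.$$
The constant term depends only on $\omega$ and has norm at most $(4K+1)R^2$.

We regard $w=(w',w'')\in\mathbb R^D$ as a free input. Each $(\xi,Rw')^{\otimes d}$ expands into $(1+qB)^d$ terms, each a monomial in $Rw'$ times an isometric image of a tensor power of $\xi$. Collecting terms gives
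$$\xi_+=\sum_{\alpha\in\mathbb N_0^D}\sum_{d\ge0}w^\alpha Q_{\omega,\alpha,d}\,\xi^{\otimes d}, \tag{A.4}$$
where, with $C$ independent of $R$,
$$\sum_{\alpha,d}\|Q_{\omega,\alpha,d}\|_\gamma^\gamma\le\frac14+CR^\gamma+\sum_{d\ge2}(1+qB)^d(R^{d-1}K^d)^\gamma .$$
Fix $R$ so small that the right side is at most $1/2$, that $|w|\le1/4$, and that $\|\xi\|\le1/2$.

*Step 4: linearisation.* Define
$$\Gamma(\xi)=(1,\xi,\xi^{\otimes2},\dots)\in\mathfrak F=\bigoplus_{r\ge0}\mathcal H^{\otimes r},\qquad \mathbf e(\omega,w)=(1_{\{\omega'=\omega\}}w^\alpha)_{\omega',\alpha}\in\ell^2(\mathcal A\times\mathbb N_0^D).$$
Taking all tensor powers of (A.4) gives
$$\Gamma(\xi_+)=T\{\mathbf e(\omega,w)\otimes\Gamma(\xi)\}$$
for a single operator $T$. It is the sum, over $\omega$, $r\ge0$ and $(\alpha_i,d_i)_{i\le r}$, of the operators $\bigotimes_{i\le r}Q_{\omega,\alpha_i,d_i}$. Each acts from the summand indexed by $(\omega,\sum\alpha_i,\sum d_i)$ to $\mathcal H^{\otimes r}$. Consequently
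$$\|T\|_\gamma^\gamma\le|\mathcal A|\sum_{r\ge0}2^{-r}=2|\mathcal A| .$$

Let $\mathcal D$ be the diagonal operator with entries $2^{-(\alpha_1+\dots+\alpha_D)}$, where $\alpha=(\alpha_1,\dots,\alpha_D)$. Then $\mathbf e(\omega,w)=\mathcal D\mathbf e(\omega,2w)$, and both $\mathbf e(\omega,2w)$ and $\Gamma(\xi)$ have norm at most 2. Define
$$W_0=I_{\mathfrak F},\qquad W_{s+1}=T(\mathcal D\otimes W_s).$$
By induction, the vector $\xi$ attached to any $\Psi\in S_{1+Bs}$ satisfies $\Gamma(\xi)=W_sg$ for some $g$ with $\|g\|\le2^{s+1}$. The operator $W_s$ does not depend on $\Psi$.

*Step 5: singular values.* We have $\|W_1\|_\gamma\le\|T\|_\gamma$ and, for $s\ge1$,
$$\|W_{s+1}\|_{\gamma/(s+1)}\le\|T\|_\gamma\|\mathcal D\|_{\gamma/s}\|W_s\|_{\gamma/s},\qquad \|\mathcal D\|_{\gamma/s}^{\gamma/s}=|\mathcal A|(1-2^{-\gamma/s})^{-D}\le Cs^D .$$
Summing logarithms gives
$$\log\|W_s\|_{\gamma/s}\le\frac D{2\gamma}s^2\log s+Cs^2 .$$
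The $(N+1)$th singular value of $W_s$ is at most $N^{-s/\gamma}\|W_s\|_{\gamma/s}$. It is therefore at most $2^{-s-5}e^{-u}$ for some $N$ with
$$\log N\le\frac{\gamma u}s+\frac D2s\log s+Cs .$$
Take $s=\lceil2\sqrt{\gamma u/(D\log u)}\rceil$. The right side is then $(1+o(1))\sqrt{\gamma Du\log u}$ as $u\to\infty$.

On each cell, $\Psi^{\otimes4}=(\Psi^\circ+R\xi)^{\otimes4}$ is the image of $\Gamma(\xi)$ under an operator of norm at most 16. Let $V$ be spanned by the images, under these boundedly many operators, of the first $N$ left singular vectors of $W_s$. With $l=1+Bs$, the result follows from (A.3). □

**Proposition 3** *For every nonrandom subspace $W\subset\mathbb R^p$ of dimension at most $N$, where $N\ge1$,*
$$\sum_{t=1}^nE\|\hat m_t-m_t\|^2\le C\Big\{\tau N\log n+\sum_{t=1}^nE\operatorname{dist}(m_t,W)^2\Big\}.$$

**Proof of Proposition 3.** By Lemma 3, outside an event of probability $C/n$, we have $\sum_{s\le n}\langle u,\epsilon_s\rangle^2\le\tau$ for all unit vectors $u$. The exceptional event contributes at most $C$, because of the clipping. We work on its complement.

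The triangle inequality gives two facts.

(i) Every unit vector $u$ with $P_tu=0$ satisfies $\sum_{s\le t}\langle u,m_s\rangle^2\le9\tau$.

(ii) Every vector $u$ added at time $t$ satisfies $\sum_{s\le t}\langle u,m_s\rangle^2>\tau$.

Put $r_t=\|(I-P_{t-1})m_t\|^2$, and let $\lambda_t$ be as in Lemma 1 for the vectors $m_t/\sqrt\tau$. If $r_t>0$, let $u$ be the unit vector along $(I-P_{t-1})m_t$. By the Cauchy–Schwarz inequality and (i),
$$r_t=\langle u,m_t\rangle^2\le\Big(\tau+\sum_{s<t}\langle u,m_s\rangle^2\Big)\lambda_t\le10\tau\lambda_t .$$
Lemma 1 now yields $\sum_tr_t\le C\{\tau N\log n+\sum_t\operatorname{dist}(m_t,W)^2\}$.

At time $t$, the nonnegative quantity $\sum_{s\le t}\|(I-P_t)m_s\|^2$ gains $r_t$. By (ii), it loses more than $\tau$ for each added vector. Hence $\tau\operatorname{rank}P_n\le\sum_tr_t$. The subspaces are nested, so
$$\sum_t\|P_t\epsilon_t\|^2\le\sum_t\|P_n\epsilon_t\|^2\le\tau\operatorname{rank}P_n\le\sum_tr_t .$$
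Thus $\sum_t\|P_tY_t-m_t\|^2\le2\sum_tr_t$, and clipping can only reduce the error. □

### A.1 Proof of Theorem 1

Fix $\eta>0$. Apply Proposition 2 with $u=\frac12\log n$, and let $N=\max(\dim V,1)$. Then $\log N\le(1+2\eta)\Lambda_n$ and $l=o(\Lambda_n)$.

By Proposition 1, $E\|\Psi_t-F_{X_t}(\Psi_{t-1})\|^2\le C/p$ for $t\ge3$. For $t\ge l+2$, compare $\Psi_t$ with $F_{X_t}\circ\dots\circ F_{X_{t-l+1}}(\Psi_{t-l})\in S_l$. The mean squared difference is at most $C^l/p$. The map $\Psi\mapsto\Psi^{\otimes4}$ is Lipschitz on the unit ball, so
$$\sum_{t=1}^nE\operatorname{dist}(\Psi_t^{\otimes4},V)^2\le C^l(1+n/p). \tag{A.5}$$

The constant function 1 is an additive average, so there is a bounded $\theta_1$ with $\langle\theta_1,\Psi\rangle=1$ on $S_0$. Hence $\Psi_t$ is a bounded linear image of $\Psi_t^{\otimes4}$. So is $m_t$, which can be read from the coordinates $r=1$ of $\Psi_t$. Proposition 3 and (A.5) give
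$$\sum_tE\|v_t-\Psi_{t-1}^{\otimes4}\|^2+\sum_tE\operatorname{dist}(v_t,V)^2\le C(1+n/p)(N\log^3n+C^l), \tag{A.6}$$
where $v_t=\Phi(\hat m_{t-1})^{\otimes4}$ and $\Psi_0=\Phi(0)$.

We apply Lemma 2 with $\mathcal G_t=\mathcal F_t$, giving a pair $(y,S)$ the squared norm $\|y\|^2+p^{-2}\|S\|_F^2$. We first identify $\Theta$. Apart from $\Sigma_{0,t}$, each entry of $E(R_t|\mathcal F_{t-1})$ is a polynomial of degree at most four in boundedly many additive averages of $Y_{t-1}$, by (2.3) and (C5). Replace each average by its approximation from Proposition 1, and pad the terms of lower degree with $\langle\theta_1,\Psi_{t-1}\rangle$. For $t\ge3$, the entry then equals a linear functional of $\Psi_{t-1}^{\otimes4}$ of norm at most $C$, up to mean squared error $C/p$.

These functionals form an operator $\Theta$ with $\|\Theta\|_2\le C$. Also $Ep^{-2}\|\Sigma_{0,t}\|_F^2\le C/p$, and the dates $t\le2$ contribute at most $C$. Thus $\sum_tE\|d_t\|^2$ in Lemma 2 is bounded by a multiple of the right side of (A.6).

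For the noise condition, let $\nu_t=(\|\epsilon_t\|^2-E\|\epsilon_t\|^2)^2$. By (C2) and (C4), $E\nu_t\le C/p$. Since $\|R_t\|^2\le C(1+\nu_t)$,
$$\|R_t-E(R_t|\mathcal F_{t-1})\|^2\le C\{1+\nu_t+E(\nu_t|\mathcal F_{t-1})\},$$
which implies the condition. Lemma 2 now gives
$$\frac1n\sum_tE\|\hat R_t-E(R_t|\mathcal F_{t-1})\|^2\le C\Big(\frac1n+\frac1p\Big)(N\log^3n+C^l).$$

Clipping and projection onto the positive semidefinite cone do not increase the errors. Moreover $p^{-1}\|\hat\mu_t\hat\mu_t^{\mathrm T}-\mu_t\mu_t^{\mathrm T}\|_F\le2M\|\hat\mu_t-\mu_t\|$. As $\eta$ is arbitrary, the first assertion follows.

For the second, note that $\Sigma_t-\Sigma_{0,t}$ is a fixed function of $Y_{t-1}$. By stationarity, the forecast from the last $r$ observations has the same risk for this matrix as the forecast at time $r+1$. Convexity of the loss and $Ep^{-2}\|\Sigma_{0,t}\|_F^2\le C/p$ complete the proof. □

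### A.2 Proof of Theorem 2

Theorem 1 gives the upper bounds. For the lower bounds, let the factors be i.i.d. uniform on $[-1,1]^q$ and the errors i.i.d. standard normal, independent of the factors. Then (C2)–(C5) hold; the fourth moment in (C4) is $12s(s+4)\le60s^2$.

Fix $\beta\in(0,1)$ and let $n$ be large. Let $d$ be a power of two within a factor two of $\sqrt{\log n}/\log\log n$, and put
$$l=\Big\lfloor2\beta\sqrt{\frac{\log n}{q\log\log n}}\Big\rfloor,\qquad N_s=d^{qs},\qquad N=N_l=e^{(\beta+o(1))\Lambda_n},\qquad a_0=n^{-(1-\beta^2)/4}.$$
Let $p_0$ be the power of two in $(p/(6l),p/(3l)]$. It is divisible by $2N$. Put
$$L_0=\frac{\min(L,1)}{q+1},\qquad \kappa=\frac{L_0p_0}p,\qquad \mathcal C=\frac{L_0}d\{1,\dots,d\}^q,\qquad \psi(x)=(\cos c^{\mathrm T}x)_{c\in\mathcal C}.$$

*Step 1: a layered market.* Form $l$ layers of $p_0$ assets each. Split layer $s$ into $2N_s$ equal groups labelled $(g,c,\pm)$, with $g\le N_{s-1}$ and $c\in\mathcal C$. An asset in group $(g,c,\pm)$ has constant loading vector $c$ and intercept $\pm a^s_{g,t}$.

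Let $U_t^s\in\mathbb R^{N_s}$ have as its $(g,c)$ coordinate the mean of $\pm\sin y_{i,t}$ over the two groups $(g,c,\pm)$, each with its own sign. Every linear combination of these coordinates with coefficients bounded by $\kappa/N_s$ is an additive average with components bounded by $L_0$. We may therefore define
$$a_t^1=a_0,\qquad a_{t+1}^{s+1}=\kappa N_s^{-1}H_sU_t^s,$$
where $H_s$ is a Hadamard matrix of order $N_s$, so that $N_s^{-1/2}H_s$ is orthogonal.

Each layer depends only on the preceding one, so these equations have a stationary solution on $\mathbb Z$. The vector $U_t=U_t^l$ is a function of the factors and errors at times $t-l+1,\dots,t$.

*Step 2: the market produces $N$ nondegenerate regressors.* With the sine taken coordinatewise,
$$E(U_t^s|\mathcal F_{t-1},X_t)=e^{-1/2}\sin(a_t^s)\otimes\psi(X_t).$$
Each coordinate has conditional variance at most $N_s/p_0$. Define the noiseless, linearised recursion
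$$\bar a_t^1=a_0,\qquad \bar U_t^s=e^{-1/2}\bar a_t^s\otimes\psi(X_t),\qquad \bar a_{t+1}^{s+1}=\kappa N_s^{-1}H_s\bar U_t^s .$$
Put $\pi_s=\kappa d^{q/2}N_s^{-1/2}\le1$ and $\alpha_s=a_0\pi_1\cdots\pi_{s-1}$. Then $|\bar a_t^s|\le\alpha_s\le a_0$. Since $\prod_{s<l}N_s^{-1/2}=d^{-ql(l-1)/4}=n^{-\beta^2/2+o(1)}$,
$$\alpha_l=n^{-1/2+(1-\beta^2)/4+o(1)}. \tag{A.7}$$

The vector $\bar a_t^s$ is independent of $X_t$. Hence the second moment matrix of $\bar U_t^s$ is $e^{-1}$ times the Kronecker product of those of $\bar a_t^s$ and $\psi(X_t)$. By Lemma 4 and $ld\log d=o(\log n)$,
$$\lambda_{\min}\big(E\bar U_t^l\bar U_t^{l\,\mathrm T}\big)\ge\alpha_l^2e^{-Cld\log d}=\alpha_l^2n^{-o(1)}. \tag{A.8}$$

Let $\delta_s=(E|a_t^s-\bar a_t^s|^2)^{1/2}$. The inequality $|\sin a-\bar a|\le|a-\bar a|+|\bar a|^3$ gives
$$(E|U_t^s-\bar U_t^s|^2)^{1/2}\le d^{q/2}\big(\delta_s+a_0^2\alpha_s+N/\sqrt{p_0}\big),$$
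and therefore $\delta_{s+1}\le\pi_s(\delta_s+a_0^2\alpha_s+N/\sqrt{p_0})$. By induction, $\delta_s\le(s-1)(a_0^2\alpha_s+N/\sqrt{p_0})$. Using $p\ge n$ and (A.7), we obtain
$$(E|U_t-\bar U_t^l|^2)^{1/2}\le ld^{q/2}\big(a_0^2\alpha_l+N/\sqrt{p_0}\big)\le\alpha_ln^{-(1-\beta^2)/4+o(1)} .$$
This is negligible compared with the square root of (A.8). So $G=EU_tU_t^{\mathrm T}$ satisfies
$$n\lambda_{\min}(G)\ge n^{(1-\beta^2)/2-o(1)}. \tag{A.9}$$

*Step 3: the Bayes risk.* The remaining assets have zero intercepts and load only on the first factor. Call $\lfloor p/3\rfloor$ of them targets, and give target $j$ the loading $\vartheta_j^{\mathrm T}U_{t-1}$. The others, at least $p/3$ in number, have the constant loading $L_0$.

Let $b=\kappa/N$. Draw all coordinates of all the $\vartheta_j$ independently from the density $b^{-1}\cos^2\{\pi\vartheta/(2b)\}$ on $[-b,b]$, whose Fisher information is $\pi^2/b^2$. Every resulting model is stationary and satisfies (C1).

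Fix a target $j$ and a date $t\le n+1$. Condition on all factors and all other assets; their joint law does not depend on $\vartheta_j$. What remains is the Gaussian linear model
$$y_{j,s}=x_{s,1}\vartheta_j^{\mathrm T}U_{s-1}+\epsilon_{j,s},\qquad0\le s<t .$$
The van Trees inequality [10] says that the Bayes risk for a linear functional $v^{\mathrm T}\vartheta_j$ is at least $v^{\mathrm T}\mathcal I^{-1}v$, where $\mathcal I$ is the sum of the information matrices of the sample and of the prior. Since $|x_{s,1}|\le1$, the Bayes risk for $\vartheta_j^{\mathrm T}U_{t-1}$ is at least
$$E\,U_{t-1}^{\mathrm T}\Big(\sum_{s=-1}^{t-2}U_sU_s^{\mathrm T}+\frac{\pi^2}{b^2}I\Big)^{-1}U_{t-1}.$$

The terms with $s\ge t-l$ sum to at most $lN\,I$. The other terms are jointly independent of $U_{t-1}$. Put $\lambda'=lN+\pi^2/b^2=n^{o(1)}$. By operator convexity of the inverse and (A.9), the last display is at least
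$$\operatorname{tr}\big[G\{(n+1)G+\lambda'I\}^{-1}\big]\ge\frac N{n+1+\lambda'/\lambda_{\min}(G)}\ge\frac N{2n}.$$

The conditional covariance between target $j$ and any of the assets with constant loading $L_0$ outside the layers is $L_0\vartheta_j^{\mathrm T}U_{t-1}/3$. At least $p^2/10$ entries of $\Sigma_t$ are of this kind. So, under one prior and for every $t\le n+1$, the Bayes risk in the loss $p^{-2}\|\cdot\|_F^2$ is at least
$$\frac{L_0^2N}{180n}=\frac1ne^{(\beta+o(1))\Lambda_n}.$$
Letting $\beta\uparrow1$ proves all the lower bounds. □

### A.3 Proof of Theorem 3

Subtract from $e_{jkl}$ its linear interpolant at $\pm1$, and integrate the sine coefficients of the remainder by parts twice. This gives $\sum_le_{jkl}(x_l)=\langle\vartheta_{jk},\chi(x)\rangle$ with $\|\vartheta_{jk}\|\le C$.

Proposition 1 remains valid. In its proof, $\tilde m_j$ acquires the term $\sum_kz_{t,k}\langle\vartheta_{jk},\chi(X_{t-1})\rangle$, which is absorbed by appending $(\vartheta_{jk})_k$ to $\mathbf f_j$ and $Z_t\otimes\chi(X_{t-1})$ to $\psi$. Proposition 3 is unchanged.

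In the definition of $F_x$, add $\langle\vartheta_{jk},\chi(x')\rangle$ to $\langle\theta_{jk},\Psi\rangle$, where $x'$ is the preceding input. The pair $(\Psi,\chi(x'))$ enters as $\Psi$ did before. Hence Step 1 of Proposition 2 still holds, and one step has type 2 in $(\Psi,x,\chi(x'))$.

Fix $\eta\in(0,1/4)$. Define $\tilde\chi$ like $\chi$, with $r^{-1/2-\eta}$ in place of $r^{-2}$. Then $\tilde\chi$ is continuous into $\ell^2$, and $\chi=\mathcal D'\tilde\chi$ for a diagonal operator with $\|\mathcal D'\|_{\gamma}\le C$ whenever $1/\gamma\le3/2-2\eta$.

Consider four steps starting in $S_1$. Let $v$ collect the deviations from a reference orbit of the initial state, of the inputs and of their images under $\tilde\chi$. Let $g_s(v)$ be the deviation of the state after $s$ steps. If $g_s$ has type $\gamma$ with $1/\gamma\le3/2-2\eta$, it keeps that type when the deviations of the next $x$ and $\chi(x')$ are appended. By the composition rule, $g_1,g_2,g_3,g_4$ have types with
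$$1/\gamma=\tfrac12,\quad1,\quad\tfrac32,\quad2-2\eta .$$

Let $Q_d$ be the coefficients of $g_4$ and $\gamma=1/(2-2\eta)$. For a small constant $R$, the operator $W=(0,RQ_1,R^2Q_2,\dots)$ has $\|W\|_\gamma\le1$. Boundedly many cells suffice to make $\|v\|\le R/2$, and then $g_4(v)=W\Gamma(v/R)$. Therefore, for every $N$, all states reached in five steps lie within $CN^{-2+2\eta}$ of a subspace $V\subset\mathcal H$ of dimension at most $CN$.

Take $N=\lceil n^{1/5}\rceil$. The argument for (A.5), followed by Proposition 3, gives
$$\sum_tE\operatorname{dist}(\Psi_t,V)^2+\sum_tE\|\hat m_t-m_t\|^2\le Cn^{1/5+\eta}.$$
The coordinates of $n^{-1/10}\chi(x)$ with $r>N$ have squared norm at most $Cn^{-4/5}$. So the regressors of Section 3.3 have total mean squared distance at most $Cn^{1/5+\eta}$ from a subspace of dimension at most $CN$.

Apply Lemma 2 with $\mathcal G_{t-1}=\mathcal F_{t-1}\vee\sigma(X_t)$ and $\zeta_t=\epsilon_t$. The noise condition holds because $(\|\epsilon_t\|^2-A-1)_+\le\nu_t$. Let $\Theta$ have the rows $(\theta_{jk},n^{1/10}\vartheta_{jk})_k$, so that $\|\Theta\|_2^2\le Cn^{1/5}$. Proposition 1 and the last display give $\sum_tE\|d_t\|^2\le Cn^{1/5+\eta}$. We obtain
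$$\sum_tE\|\hat R_t-m_t\|^2\le Cn^{1/5+\eta}.$$
The differences $\hat b_{jk,t}-b_{jk,t}$ are $\mathcal F_{t-1}$-measurable, so
$$E\|\hat R_t-m_t\|^2\ge(Ap)^{-1}\sum_{j,k}E(\hat b_{jk,t}-b_{jk,t})^2 .$$
Since $\eta$ is arbitrary, the theorem follows. □

### A.4 Auxiliary lemmas

Lemmas 1 and 2 are versions of standard results on online ridge regression [1, 20].

**Lemma 1** *Let $v_1,\dots,v_n$ lie in a Hilbert space, with $\|v_t\|\le c$, and put $\lambda_t=\langle v_t,(I+\sum_{s<t}v_s\otimes v_s)^{-1}v_t\rangle$. For every subspace $V$ of dimension at most $N$,*
$$\sum_t\lambda_t\le(1+c^2)\Big\{N\log(1+nc^2)+\sum_t\operatorname{dist}(v_t,V)^2\Big\}.$$

**Proof of Lemma 1.** Since $\lambda_t\le c^2$, we have $\lambda_t\le(1+c^2)\log(1+\lambda_t)$. Also $\sum_t\log(1+\lambda_t)=\log\det(I+\mathbf K)$, where $\mathbf K$ is the Gram matrix of the $v_t$. Write $\mathbf K=\mathbf K'+\mathbf K''$, the Gram matrices of their projections onto $V$ and $V^\perp$. By concavity, $\log\det(I+\mathbf K)\le\log\det(I+\mathbf K')+\operatorname{tr}\mathbf K''$. The matrix $\mathbf K'$ has rank at most $N$ and eigenvalues at most $nc^2$. □

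**Lemma 2** *Let $R_t$ be square integrable, finite dimensional and adapted to a filtration $(\mathcal G_t)$. Let $v_t$ be $\mathcal G_{t-1}$-measurable with $\|v_t\|\le c$. Suppose that $\zeta_t=R_t-E(R_t|\mathcal G_{t-1})$ satisfies $E(\|\zeta_t\|^2-c)_+\le c/p$. For a nonrandom operator $\Theta$, put $d_t=E(R_t|\mathcal G_{t-1})-\Theta v_t$. Then, for every nonrandom subspace $V$ of dimension at most $N$, the forecasts (3.1) satisfy*
$$\sum_{t=1}^nE\|\hat R_t-E(R_t|\mathcal G_{t-1})\|^2\le C_c\Big\{\|\Theta\|_2^2+N\log n+\frac np+\sum_{t=1}^nE\big(\|d_t\|^2+\operatorname{dist}(v_t,V)^2\big)\Big\}.$$

**Proof of Lemma 2.** Let $\mathcal J_t(\Theta')=\|\Theta'\|_2^2+\sum_{s\le t}\|R_s-\Theta'v_s\|^2$. The minimiser of $\mathcal J_{t-1}$ maps $v_t$ to $\hat R_t$. Completing the square gives
$$\min\mathcal J_t=\min\mathcal J_{t-1}+\frac{\|R_t-\hat R_t\|^2}{1+\lambda_t}.$$
Sum over $t$, use $\min\mathcal J_n\le\mathcal J_n(\Theta)$, and take expectations. The cross terms with $\zeta_t$ vanish, which leaves
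$$\sum_tE\frac{\|\hat R_t-E(R_t|\mathcal G_{t-1})\|^2}{1+c^2}\le\|\Theta\|_2^2+\sum_tE\|d_t\|^2+\sum_tE\lambda_t\|\zeta_t\|^2 .$$
Now use $\lambda_t\|\zeta_t\|^2\le c\lambda_t+c^2(\|\zeta_t\|^2-c)_+$ and Lemma 1. □

**Lemma 3** *Under (C2) and (C4), $P\{\sup_{\|u\|=1}\sum_{s=1}^n\langle u,\epsilon_s\rangle^2>\tau\}\le C/n$.*

**Proof of Lemma 3.** Let $\mathbf r_i=(\epsilon_{i,1},\dots,\epsilon_{i,n})^{\mathrm T}$. The supremum equals $p^{-1}\lambda_{\max}(\sum_i\mathbf r_i\mathbf r_i^{\mathrm T})$. The $\mathbf r_i$ are independent, and $E\mathbf r_i\mathbf r_i^{\mathrm T}\preceq AI$. With $R=(A+1)(n+p)$, (C4) gives
$$P(\max_i|\mathbf r_i|^2>R)\le\frac{Apn^2}{(n+p)^4}\le\frac An .$$

We use the matrix Chernoff inequality [18, Theorem 1.1]. For a sum $S$ of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $ES\preceq\mu I$, it gives $P\{\lambda_{\max}(S)\ge x\}\le n(e\mu/x)^{x/R}$ for $x\ge\mu$. Apply it to $\mathbf r_i\mathbf r_i^{\mathrm T}1_{\{|\mathbf r_i|^2\le R\}}$ with $\mu=Ap$ and $x=(n+p)\log^2n$. The bound is below $1/n$ for large $n$. □

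**Lemma 4** *With $\psi$ as in Section A.2, $d\ge2$ and $X$ uniform on $[-1,1]^q$, we have $\lambda_{\min}\{E\psi(X)\psi(X)^{\mathrm T}\}\ge e^{-Cd\log d}$.*

**Proof of Lemma 4.** First consider $P(x)=\sum_{|k|\le d}z_ke^{\mathrm ikL_0x/d}$ in one variable. For $x_0\in[-1,-1+1/(2d)]$, put $x_j=x_0+j/(2d)$, $0\le j\le2d$. The points $e^{\mathrm iL_0x_j/d}$ are separated by at least $L_0/(\pi d^2)$. Lagrange interpolation gives
$$|z|\le(2\pi d^2/L_0)^{2d}\sum_j|P(x_j)| .$$
Integrating over $x_0$ shows that the Gram matrix of these exponentials on $[-1,1]$ has smallest eigenvalue at least $e^{-Cd\log d}$. The same holds for its $q$th Kronecker power, with another $C$. Finally, $\sum_{c\in\mathcal C}z_c\cos c^{\mathrm T}x$ is a combination of the product exponentials whose coefficients have squared norm $|z|^2/2$. □
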